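\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\B}{\mathbb B}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\cl}{\operatorname{cl}}

\title{Sampling the universal distribution\\ with typical random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Does noise that is passed through one random neural network after another approach the universal distribution? The known argument needs a lucky draw of the weights at every iteration, so its guarantee decays exponentially. We show that no luck is needed. For plain dilated convolutional networks with independent, centered Gaussian weights, drawn afresh in every layer, a \emph{typical} draw simulates a universal Turing machine. The input and output are coded in a fixed way that is independent of the weights and of the running time. The result holds for a broad family of activations, an open set of initialization variances, and almost every choice of twenty or more dilations. The sampled distribution converges to the universal distribution, and the constant of domination tends to one. Width $O(\log t)$ suffices for $t$ steps of computation, and for threshold units we prove that this order is necessary. As a by-product, signal propagation in infinitely wide random networks is undecidable.
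\end{abstract}

\section{Introduction}

When real data is scarce, it is attractive to pre-train on data that costs only computation. The ideal source of such data is the universal distribution $m$: the output of a universal Turing machine on random bits. A predictor that has learned $m$ has bounded regret against every computable source \cite{li2019,grau2024}.

Bloem \cite{bloem2025} proposed to approach this ideal by \emph{iterated random computation}. Start with noise, pass it through a randomly initialized network, pass the result through a new random network, and continue. His justification is that a random LSTM has some probability $p(f)>0$ of computing one step $f$ of a universal machine. With a setup function $s$ at the start and a readout function $r$ at the end, $t$ iterations then dominate the $t$-step universal distribution with constant
\begin{equation}\label{eq:bloem}
p(r)\,p(f)^t\,p(s).
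\end{equation}
As he points out, this vanishes with $t$, and so says nothing about the limit.

In the language of the typing monkey, the argument hires a new monkey for each step of the computation, and asks every one of them to assemble the same computer by accident. A sample of any feasible size will then contain only very short runs of this kind. Yet the purpose of iterating is to produce data with computational depth.

We therefore ask what the \emph{ordinary} draws do. Can a long computation survive a chain of networks in which no weight is chosen, trained or reused? One would expect not. Each layer sends its input in a new random direction, and the next layer does not know which. We show that the computation survives nonetheless. Our contributions are the following.

\begin{enumerate}
\item We prove that untrained dilated convolutional networks simulate a universal Turing machine with high probability, under a code that is fixed before the weights are drawn. For threshold units, all weights in all layers may be independent $N(0,g/\text{fan-in})$ with one common $g$. The architecture is not wired for the machine: almost every list of at least twenty dilations works.
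\item For this model class we replace the factor $p(f)^t$ in \eqref{eq:bloem} by $1-Ct^2e^{-\lambda w}$, where $w$ is the width. Iterated random computation thus converges to $m$ itself (Theorem~\ref{thm:main}). If the width grows linearly with depth, a single draw of the weights is correct for all programs and all running times at once.
\item We show that logarithmic width is necessary for threshold units. Below a constant multiple of $\log t$, the chain erases every input (Theorem~\ref{thm:erase}).
\item We show that the variance recursion, the basic object in the mean-field theory of initialization, has undecidable behavior at large depth (Corollary~\ref{cor:undecidable}).
\end{enumerate}

\noindent A random layer forgets the direction of a vector, but it responds predictably to its \emph{length}. We store a bit at each position of the sequence as a short or a long vector. A few random layers then compute the majority of three such bits. This leaves a deterministic system with no apparent room for a program: the same majority filter is applied at every position, and only the dilation changes from block to block. Such filters are normally used to remove detail from a signal. The main work is to show that a cycle of them can compute anything (Theorem~\ref{thm:majority}).

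\section{Preliminaries}

\paragraph{The universal distribution} Let $\B$ be the set of finite binary strings. Fix a universal prefix-free machine $U$, which reads a self-delimiting index $\bar\imath$ and then behaves as the $i$-th machine. Let $p_i(x)$ and $m(x)$ be the probabilities that the $i$-th machine and $U$, respectively, halt with output $x$ when fed fair bits. A distribution $q$ \emph{dominates} $p$ with constant $\alpha$ if $q(x)\geq\alpha p(x)$ for all $x$. See \cite{li2019} for background.

We take $U$ in one-tape form, which leaves $m$ unchanged and costs at most a quadratic slowdown. The cells are indexed by $\Z$. A read-only track holds fair bits $\xi=(\xi_0,\xi_1,\ldots)$ on the cells $i\geq 0$ and zeros elsewhere. The head starts on cell $0$, which is marked. When the computation ends with output $x$, the machine writes $x\#$ on an initially blank output track, from cell $0$ onward. It then comes to rest, in a fixed state, on cell $-1$, which it visits at no other time.

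Let $m^t(x)$ be the probability that the output track reads $x\#$ after $t$ steps, and give the remaining mass to a symbol $\bot$. For every $x\in\B$, $m^t(x)$ increases to $m(x)$.

A \emph{cellular automaton} consists of a finite set $A$ and a rule $f:A^3\to A$. It acts on $\omega\in A^\Z$ by $F(\omega)_i=f(\omega_{i-1},\omega_i,\omega_{i+1})$. The machine $U$ is a cellular automaton: each cell records its tape symbols and, if the head is there, the state of the head.

\paragraph{Random networks} A \emph{unit} is a measurable function $\varphi:\R^\nu\to[-1,1]$ with $\varphi(0)=0$. Ordinary activations have $\nu=1$ and gated ones have $\nu=2$. A \emph{layer} of width $w$ and \emph{gain} $g>0$ maps $v\in\R^N$ to
\[
\big(\varphi(W_1v),\ldots,\varphi(W_wv)\big),
\]
where the matrices $W_l\in\R^{\nu\times N}$ have independent $N(0,g/N)$ entries.

A \emph{block} with dilation $d$ and gains $g_1,\ldots,g_\ell$ acts on a sequence of vectors $(v_i)_{i\in\Z}$. It passes each concatenation $(v_{i-d},v_i,v_{i+d})$ through the same $\ell$ independent layers. In other words, it is a convolution with kernel size three, followed by $\ell-1$ pointwise layers.

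A \emph{network} $c$ with \emph{schedule} $(d_1,\ldots,d_L)$ is a composition of $L$ independent blocks with these dilations, all with the same gains. This is the dilated stack of \cite{oord2016,bai2018}, without biases, normalization or skip connections.

Our main example is the \emph{threshold unit} $\varphi(z)=[z\geq\frac12]$, where $[\cdot]$ denotes an indicator. It is the rounded saturated linear activation used for the outputs in \cite{bloem2025}. With this unit, a network maps sequences of bit vectors to sequences of bit vectors.

\section{Related work}

\paragraph{Universal pre-training} A predictor that minimizes log loss on samples from a prior performs Bayesian prediction under that prior \cite{muller2022}. Grau-Moya et al.\ \cite{grau2024} draw the samples from a resource-bounded universal machine, and Cowsik et al.\ \cite{cowsik2026} train a generator to propose the programs. The closest work to ours is that of Bloem \cite{bloem2025}. We take from it the question, the use of new weights at each iteration, and the device of a setup and a readout function. It suggests that reaching $m$ would require each model to simulate unboundedly many steps. Our networks have fixed depth and a fixed receptive field. Only their width grows.

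\paragraph{Universality without training} Classical Turing completeness results choose the weights \cite{siegelmann1995}. Recent work instead freezes random weights and adapts the interface to them. Lewandowski, Machado and Schuurmans \cite{lewandowski2026} train a codebook for a given random language model, and verify that the model then executes a universal Lag system. Liu, Andoni and Hsu \cite{liu2026}, following experiments in \cite{zhong2024}, prove that a random transformer can almost surely simulate any transformer of a given size through a suitable embedding. In both cases the interface is a function of the weights. For iterated random computation we need the opposite order of quantifiers, since the input is written before any weights exist. To our knowledge, universality in this sense has not been shown before for deep networks with i.i.d.\ centered weights.

Mu\c{s}at \cite{musat2026} relates the minimum weight norm of a looped network to algorithmic complexity, and gives evidence that i.i.d.\ weight priors do not reproduce the universal prior. There the weights supply the program. Here the noise supplies it, and the weights only execute it.

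\paragraph{Signal propagation} That a wide random layer acts almost deterministically on lengths is the starting point of mean-field theory \cite{poole2016,schoenholz2017}. For convolutional networks, Xiao et al.\ \cite{xiao2018} analyze the resulting dynamics around spatially uniform fixed points. Storing a bit in the activity level of a population goes back to von Neumann \cite{neumann1956}, and bistability of random threshold networks to Amari \cite{amari1971}. Section~\ref{sec:blocks} is an application of these ideas.

\paragraph{Majority dynamics} On a finite undirected graph, repeated synchronous majority ends in a cycle of length at most two \cite{goles1980}. Predicting it is nevertheless P-complete on three-dimensional \cite{moore1997} and two-dimensional \cite{montealegre2026} lattices. With designed graphs and block-sequential updates it is PSPACE-complete \cite{goles2016}. Noronha \cite{noronha2026} obtains rule 110 from a particular repeating sequence of simple rules. In Theorem~\ref{thm:majority} the lattice is one-dimensional, all updates are synchronous, and the dilations are not ours to design.

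\section{In theory}

The argument has three parts. We first reduce a random block to a majority filter. We then show that a cycle of majority filters simulates any cellular automaton, by regarding each dilation as an axis of a box and using most of the axes to store a program. Finally, we combine the two, and determine how much width is needed.

\subsection{Random blocks compute majorities}
\label{sec:blocks}

Call $\|v\|^2/N$ the \emph{energy} of $v\in\R^N$. The \emph{variance map} of a unit is
\[
V(q)=\E\,\varphi(\sqrt q\,Z)^2,\qquad Z\sim N(0,I_\nu).
\]
A layer with gain $g$ turns an input of energy $q$ into an output of expected energy $V(gq)$. We call the unit \emph{superlinear} if $V$ is continuous and nondecreasing on $[0,\infty)$ and
\[
\limsup_{q\to0}\frac{V(q)}{q}<\sup_{q>0}\frac{V(q)}{q}.
\]
That is, faint signals are not the ones that the unit amplifies most. Here are two families of examples.

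\begin{itemize}
\item Let $\nu=1$, let $\varphi\not\equiv 0$, let $|\varphi|$ be nondecreasing in $|z|$ on each half-line, and let $\varphi(z)=o(z)$ at $0$. Then $V(q)=o(q)$ by dominated convergence. This covers the threshold unit, a clipped ReLU with a dead zone, and a clipped squared ReLU.
\item Take the gated unit $\tanh(z_1)\operatorname{sigmoid}(\beta z_2)$ of \cite{oord2016}, with a gate scale satisfying $\beta^2>8$. Then $V$ is increasing, and
\[
V(q)=\tfrac14\,\E\tanh^2(\sqrt qZ_1)\,\big(1+\E\tanh^2(\tfrac\beta2\sqrt qZ_2)\big)
=\tfrac q4\big(1+(\tfrac{\beta^2}4-2)q+O(q^2)\big).
\]
\end{itemize}

From here on, the unit is superlinear. For gains $g_1,\ldots,g_\ell$, let $G(q)=V(g_\ell V(\cdots V(g_1q)))$. We call the gains \emph{steep} if, for some level $h>0$,
\begin{equation}\label{eq:steep}
G(0.45h)<0.1h,\qquad G(0.6h)>0.9h,\qquad G(1.1h)<1.1h.
\end{equation}
This is an open condition on the gains.

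\begin{lemma}\label{lem:gains}
Every superlinear unit has steep gains. For the threshold unit, they can be taken all equal.
\end{lemma}
\begin{proof}
Choose $g$ with $g\limsup_{q\to0}V(q)/q<1<g\sup_qV(q)/q$, and put $\psi(q)=V(gq)$. Then $\psi(q)<q$ for small $q>0$, and $\psi(q)>q$ for some $q$. So $\psi$ has a least positive fixed point $q_0$. Since $\psi$ is continuous and nondecreasing, its iterates tend to $0$ from any point below $q_0$, and stay at least $q_0$ from any point above it.

Let $h=\lim_{q\to\infty}V(q)$, and fix $g'$ with $V(g'q_0)>0.9h$. Take $g_1=2gq_0/h$, $g_\ell=g'$, and all other gains equal to $g$. Then
\[
G(0.45h)=V\big(g'\psi^{\ell-1}(0.9q_0)\big),\qquad G(0.6h)=V\big(g'\psi^{\ell-1}(1.2q_0)\big)>0.9h.
\]
The first quantity tends to $0$ with $\ell$, and $G\leq h$ everywhere. So \eqref{eq:steep} holds for large $\ell$.

For the threshold unit, let $\bar\Phi$ be the Gaussian tail function. With $z=1/(2\sqrt{gq})$ we have $\psi(q)/q=4gz^2\bar\Phi(z)$. The function $z^2\bar\Phi(z)$ is strictly log-concave on $(0,\infty)$ and vanishes at both ends. So for $g$ above a critical value, $\psi$ has exactly two positive fixed points $q_0<h$, and its iterates tend to $h$ from any point above $q_0$. The ratio $q_0/h$ is continuous in $g$. It tends to $1$ at the critical value and to $0$ as $g\to\infty$. Choose $g$ with $q_0=h/2$.\footnote{Numerically, $g\approx1.58$ and $h\approx0.16$. This lies between the customary gains $1$ and $2$.} Then $G=\psi^\ell$ satisfies \eqref{eq:steep} for large $\ell$.
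\end{proof}

Fix steep gains. We say that a vector \emph{represents $0$} if its energy is at most $0.1h$, and \emph{represents $1$} if its energy lies in $[0.9h,1.1h]$.

\begin{lemma}\label{lem:block}
There is a $\lambda>0$, depending only on the unit and the gains, with the following property. If three fixed vectors of equal dimension represent bits, then a random block of width $w$ maps them to a vector representing the majority of those bits, except with probability at most $2\ell e^{-\lambda w}$.
\end{lemma}
\begin{proof}
The energy $q$ of the concatenation is the mean of the three energies. If the majority is $0$, then $q\leq1.3h/3<0.45h$. If it is $1$, then $0.6h\leq q\leq1.1h$. Let $\varepsilon>0$ be the least slack in \eqref{eq:steep}. As $G$ is nondecreasing, it suffices that the output energy is within $\varepsilon$ of $G(q)$.

Condition on the input to a layer of gain $g$, and let $q'$ be its energy. The output energy is then an average of $w$ independent variables in $[0,1]$ with mean $V(gq')$. By Hoeffding's inequality, it deviates from this mean by more than $\eta$ with probability at most $2e^{-2\eta^2w}$. Since $V$ is uniformly continuous on bounded intervals, there is an $\eta>0$ such that $\ell$ deviations of at most $\eta$ change the final energy by less than $\varepsilon$. Take $\lambda=2\eta^2$.
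\end{proof}

\subsection{Programming a cascade of majorities}

For $x\in\{0,1\}^\Z$, define
\[
(M_dx)_i=\maj(x_{i-d},x_i,x_{i+d}),\qquad M=M_{d_L}\circ\cdots\circ M_{d_1}.
\]
We say that the schedule \emph{simulates} the cellular automaton $(A,f)$ if there are integers $T,P\geq1$, integers $(\rho_a)_{a\in A}$ that are distinct modulo $P$, and a $P$-periodic background in $\{0,1\}^\Z$ with the following property. Let $\enc(\omega)$ be the background with each position $\rho_a+iP$ set to $[\omega_i=a]$. Then
\begin{equation}\label{eq:simulate}
\big(M^{Tt}\enc(\omega)\big)_{\rho_a+iP}=[F^t(\omega)_i=a]
\qquad\text{for all }\omega,\ t\geq0,\ a,\ i.
\end{equation}

Everything will be built from the symmetry of $\maj$ and the identities
\[
\maj(0,x,1)=x,\quad \maj(y,x,y)=y,\quad \maj(x,0,y)=x\wedge y,\quad \maj(x,1,y)=x\vee y.
\]
The difficulty is that the constants in these identities are filtered along with the data.

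\paragraph{From the line to a box} For $n_1,\ldots,n_{L-1}\geq1$, consider the box
\[
B=\prod_{j<L}\{0,\ldots,n_j+1\}\times\Z.
\]
A site $p$ is an \emph{end} for the axis $j<L$ if $p_j\in\{0,n_j+1\}$. Axis $L$ has no ends. \emph{Phase $j$} acts on a configuration $X:B\to\{0,1\}$ as follows: the ends for axis $j$ keep their values, and every other site $p$ receives $\maj(X(p-\e_j),X(p),X(p+\e_j))$. A \emph{round} consists of phases $1,\ldots,L$ in order.

To place the box on the line, we double its faces. Let $\hat B=\prod_{j<L}\{-1,\ldots,n_j+2\}\times\Z$, let $\cl:\hat B\to B$ clamp each coordinate to its range in $B$, and let $\pi(p)=\sum_jp_jd_j$. We say that $x\in\{0,1\}^\Z$ \emph{carries} $X$ if $x_{\pi(p)}=X(\cl p)$ for all $p\in\hat B$. If $\pi$ is injective on $\hat B$, every $X$ is carried by some $x$.

\begin{lemma}\label{lem:fold}
If $x$ carries $X$, then $M_{d_j}x$ carries the result of applying phase $j$ to $X$.
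\end{lemma}
\begin{proof}
Let $p\in\hat B$, and note that $\pi(p\pm\e_j)=\pi(p)\pm d_j$. If $j=L$ or $1\leq p_j\leq n_j$, then $p\pm\e_j\in\hat B$ and $\cl(p\pm\e_j)=\cl(p)\pm\e_j$. So both updates take the majority of the same three bits. Otherwise $\cl p$ is an end for axis $j$ and keeps its value. In that case one of $p\pm\e_j$ lies in $\hat B$ and has the same clamp as $p$. So $x_{\pi(p)}$ agrees with one of its two neighbors, and also keeps its value.
\end{proof}

\paragraph{Constants that restore themselves} Let $4K\leq L$. We call the $K$ axes $L-4(K-1),\ldots,L-4,L$ \emph{working axes}, and all others \emph{control axes}. Each working axis is thus immediately preceded by three control axes. We give the control axes $n_j=1$, and relabel their coordinates as $-1,0,1$. We write a site as $(u,z)$, with $u$ the working coordinates and $z$ the control coordinates. The sites with $z=0$ form the \emph{core}.

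A \emph{pattern} is a partial function $O$ from the core to $\{0,1\}$. To \emph{write} it is to set each site in its domain to the given value. The next lemma is the key step. It shows that arbitrary patterns, however fine, can be stored around the core in a form that none of the filters can alter.

\begin{lemma}\label{lem:control}
For any patterns $O_1,\ldots,O_K$ there is an assignment of bits to the sites outside the core such that, whatever the core holds:
\begin{enumerate}
\item no phase changes a site outside the core;
\item a round acts on the core by writing $O_k$ and then applying the phase of the $k$-th working axis, for $k=1,\ldots,K$ in order.
\end{enumerate}
If the patterns have period $Q$ along axis $L$, and $6$ divides $Q$, then so does the assignment.
\end{lemma}
\begin{proof}
Let $\chi(n)=\lfloor n/3\rfloor\bmod2$. For a site $p=(u,z)$ with $z\neq0$, let $j=j(p)$ be the last control axis with $z_j\neq0$. Let $\sigma(p)$ be $j$ plus the sum of all coordinates of $p$ other than $z_j$.

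Call $p$ \emph{special} if all of the following hold: $z_j$ is its only nonzero control coordinate, $j$ is one of the three axes immediately preceding the $k$-th working axis for some $k$, $O_k(u)$ is defined, and $3$ divides $\sigma(p)$. Assign
\[
X(p)=\begin{cases}
O_k(u)&\text{if $p$ is special,}\\
\chi(\sigma(p))&\text{if $p$ is not special and }z_j=1,\\
1-\chi(\sigma(p))&\text{if $p$ is not special and }z_j=-1.
\end{cases}
\]
The periodicity claim is immediate.

For the first claim, consider phase $i$ and a site $p$ outside the core. We may assume that $p$ is not an end for axis $i$. In particular $i\neq j(p)$. Let $p^\pm=p\pm\e_i$.

Suppose that $i$ is a control axis later than $j(p)$. Then $j(p^\pm)=i$ and $\sigma(p^+)=\sigma(p^-)$. Neither neighbor is special, since each has at least two nonzero control coordinates. So $X(p^+)\neq X(p^-)$, and $p$ keeps its value.

Otherwise, $i$ is a working axis or an earlier control axis. Then $p^\pm$ have the same $j$ and $z_j$ as $p$, and $\sigma(p^\pm)=\sigma(p)\pm1$. There are three cases modulo $3$.
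\begin{itemize}
\item If $\sigma(p)\equiv0$, then $p^-$ and $p^+$ are not special, and their values differ.
\item If $\sigma(p)\equiv1$, then $p$ and $p^+$ are not special, and their values agree.
\item If $\sigma(p)\equiv2$, then $p$ and $p^-$ are not special, and their values agree.
\end{itemize}
In each case $p$ keeps its value.

For the second claim, consider a core site $(u,0)$ and a control axis $j$. Its two neighbors along this axis are either both special or both not. If they are not, their values differ and the site keeps its value. If they are, both hold $O_k(u)$ and the site receives this value. When $O_k(u)$ is defined, the latter happens for exactly one of the three control axes preceding the $k$-th working axis, because $\sigma$ takes three consecutive values there. Finally, the neighbors of a core site along a working axis lie in the core.
\end{proof}

\paragraph{A processor on a strip} Lemma~\ref{lem:control} writes the same patterns in every round. Suppose for the moment that they could change from round to round. Then two working axes would be enough.

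The \emph{strip} is $\{0,\ldots,4\}\times\Z$, with rows $0$ and $4$ as the ends of the vertical axis. A \emph{step} on the strip writes a pattern, applies the vertical phase, writes a second pattern, and applies the horizontal phase.

\begin{lemma}\label{lem:strip}
Let $(A,f)$ be a cellular automaton and $Q=6|A|$. There are distinct columns $k_a\in\{0,\ldots,Q-1\}$, a power of two $T\geq8$, and a list of $T$ steps with $Q$-periodic patterns, such that the following holds. If the sites $(1,k_a+iQ)$ hold $[\omega_i=a]$ for all $a$ and $i$, then after the $T$ steps they hold $[F(\omega)_i=a]$, whatever the other sites held.
\end{lemma}
\begin{proof}
Call the sites $(1,3k)$, $k\in\Z$, \emph{registers}. Cell $i$ of the automaton owns the $2|A|$ registers in columns $iQ,\ldots,iQ+Q-1$. We name them $\mathsf{cur}_a$ and $\mathsf{new}_a$ for $a\in A$, with $\mathsf{cur}_a$ in column $k_a+iQ$. Cell $i$ also has a \emph{scratch} site $(2,\alpha+iQ)$ and an \emph{accumulator} $(3,\alpha+iQ)$. The \emph{pointer} $\alpha\in\Z$ is common to all cells, and depends only on the number of the step.

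The table lists three ways to write constants into a column, and the effect of the vertical phase. Letters denote sites that are not written.
\begin{center}
\begin{tabular}{lll}
\toprule
&rows $0$--$4$ after writing&rows $1$--$3$ after the phase\\
\midrule
(I)&$(1,\,x,\,0,\,y,\,1)$&$(x,\ x\wedge y,\ y)$\\
(II)&$(0,\,x,\,1,\,y,\,0)$&$(x,\ x\vee y,\ y)$\\
(III)&$(1,\,x,\,z,\,0,\,1)$&$(x\vee z,\ x\wedge z,\ z)$\\
\bottomrule
\end{tabular}
\end{center}

An \emph{idle} step uses (I) in every column. Its second pattern writes $0$ to the left and $1$ to the right of every register, scratch site and accumulator, so that these keep their values in the horizontal phase. The writes do not conflict, since the protected sites in each row are at least three columns apart. An idle step therefore preserves all registers and accumulators.

We obtain four instructions by modifying idle steps. Each is carried out by all cells at once.
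\begin{itemize}
\item \emph{Set.} To set a register or the accumulator to a constant, add it to the first pattern.
\item \emph{Move.} To move the pointer by $\epsilon=\pm1$, replace row $3$ of the second pattern by $0$ in the columns $\alpha+\epsilon+iQ$ and $1$ in the columns $\alpha+2\epsilon+iQ$. The value of each accumulator arrives at its new site.
\item \emph{And.} With the pointer at a register holding $x$, and the accumulator holding $y$, take two steps, using (I) and then (III) in the pointer columns. Here $z=x\wedge y$, so the register keeps $x$ and the accumulator becomes $x\wedge y$.
\item \emph{Or.} Do the same with (II) and then (III). Here $z=x\vee y$, so the register becomes $x\vee y$.
\end{itemize}

The program first sets every $\mathsf{new}_a$ to $0$. Then, for each $(a^-,a,a^+)\in A^3$, it sets the accumulator to $1$. It applies \emph{And} at $\mathsf{cur}_{a^-}$ of the left neighbor, at its own $\mathsf{cur}_a$, and at $\mathsf{cur}_{a^+}$ of the right neighbor, and applies \emph{Or} at its own $\mathsf{new}_{f(a^-,a,a^+)}$. After all triples, $\mathsf{new}_a$ in cell $i$ holds $[F(\omega)_i=a]$.

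Finally, for each $a$, it sets $\mathsf{cur}_a$ to $0$ and the accumulator to $1$, and applies \emph{And} at $\mathsf{new}_a$ and \emph{Or} at $\mathsf{cur}_a$. We pad with idle steps to reach a power of two.
\end{proof}

\paragraph{A clock} To let fixed patterns act as changing ones, we move the whole strip around a loop, so that it meets different patterns in each round. The patterns that push it along one part of the loop must not disturb it on another. The following definition ensures this.

A \emph{clock} of period $T$ on $J$ axes, of sizes $n'_1,\ldots,n'_J$, is a map $\gamma:\Z/T\Z\to\prod_{j\leq J}\{1,\ldots,n'_j\}$ such that, for each $j$, we have $|\gamma_j(\tau+1)-\gamma_j(\tau)|\leq1$ and the map
\[
\Lambda_j(\tau)=\big(\gamma_1(\tau+1),\ldots,\gamma_{j-1}(\tau+1),\ \gamma_{j+1}(\tau),\ldots,\gamma_J(\tau)\big)
\]
is injective. Taking $j=1$ shows that $\gamma$ itself is injective.

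\begin{lemma}\label{lem:clock}
Let $T\geq8$ be a power of two. There is a clock of period $T$ on three axes of size $T/2+1$, and one on $2\log_2T$ axes of size $2$.
\end{lemma}
\begin{proof}
Let $\Delta(\tau)$ be one plus the distance from $\tau$ to the nearest multiple of $T$, and put $\gamma(\tau)=(\Delta(\tau+2),\Delta(\tau+1),\Delta(\tau))$. Each $\Lambda_j$ has the form $(\Delta(\tau+a),\Delta(\tau+b))$, where $(a,b)$ is $(1,0)$, $(3,0)$ or $(3,2)$. For $\tau\not\equiv\tau'$, the equality $\Delta(\tau+a)=\Delta(\tau'+a)$ forces $\tau+\tau'+2a\equiv0\pmod T$. This cannot hold for both $a$ and $b$, since $T$ divides neither $2$ nor $6$.

For the second clock, let $\gamma(\tau)$ consist of two copies of the binary expansion of $\tau$, written with the digits $1$ and $2$. Each $\Lambda_j(\tau)$ contains a full expansion of $\tau$ or of $\tau+1$.
\end{proof}

\begin{theorem}\label{thm:majority}
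Let $(A,f)$ be any cellular automaton.
\begin{enumerate}
\item[(a)] For each fixed $L\geq20$, all but a fraction $O(\log D/D)$ of the schedules in $\{1,\ldots,D\}^L$ simulate it.
\item[(b)] There is an $L_0$ such that the schedule $(1,b,b^2,\ldots,b^{L-1})$ simulates it for all integers $b\geq7$ and $L\geq L_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $Q$, $T$ and the steps from Lemma~\ref{lem:strip}, numbered $0,\ldots,T-1$. Take a clock of period $T$ on $J$ axes, and let $L\geq4(J+2)$. We use $K=J+2$ working axes: the $J$ clock axes, then the vertical axis of the strip (with $n_j=3$), and last its horizontal axis. The core consists of one copy of the strip for each value of the clock coordinates.

We choose the pattern for clock axis $j$ as follows. For each $\tau$, consider the three copies whose $j$-th clock coordinate is within one of $\gamma_j(\tau+1)$, and whose other clock coordinates are $\Lambda_j(\tau)$. One of them has $j$-th coordinate $\gamma_j(\tau)$. We leave that copy unwritten, and fill the other two with zeros and with ones, respectively. The triples for different $\tau$ are disjoint, as $\Lambda_j$ is injective, so this defines a single pattern. The phase of clock axis $j$ then transfers the contents of the unwritten copy to the middle copy of its triple.

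Thus the $J$ clock phases move the contents of the copy at $\gamma(\tau)$ to the copy at $\gamma(\tau+1)$, one coordinate at a time. For the last two working axes, we place the two patterns of step $\tau$ in the copy at $\gamma(\tau+1)$, for every $\tau$. These copies are distinct.

Fill the sites outside the core by Lemma~\ref{lem:control}. Set the core to zero, except that the registers $\mathsf{cur}_a$ in the copy at $\gamma(0)$ hold $[\omega_i=a]$. In every $T$ rounds, the contents of this copy go once around the loop and undergo the $T$ steps in order. By Lemma~\ref{lem:strip}, after $Tt$ rounds the same registers hold $[F^t(\omega)_i=a]$.

Suppose that $\pi$ is injective on $\hat B$. Let $\enc(\omega)$ carry this initial configuration and vanish outside $\pi(\hat B)$. The registers at $\gamma(0)$ are not ends for any axis, so each has exactly one preimage under $\cl$. With $P=Qd_L$, the registers $\mathsf{cur}_a$ therefore occupy positions $\rho_a+iP$, with the $\rho_a$ distinct modulo $P$. The rest of $\enc(\omega)$ is $P$-periodic and independent of $\omega$. Lemma~\ref{lem:fold} now gives \eqref{eq:simulate}. It remains to check injectivity.

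For (a), use the clock with $J=3$, so that $4K=20$. If $\pi$ is not injective, then $\sum_{j<L}v_jd_j\equiv0\pmod{d_L}$ for some nonzero integer vector $v$ with $|v_j|\leq n_j+3$. The number of such vectors does not depend on $D$. Fix $v$, an index $j$ with $v_j\neq0$, and all dilations other than $d_j$. The congruence has at most $|v_j|$ solutions $d_j$ modulo $d_L$, and so at most $2|v_j|D/d_L$ solutions in $\{1,\ldots,D\}$. For a uniformly random schedule, it thus holds with probability at most $2|v_j|\,\E[1/d_L]=O(\log D/D)$. A union bound over $v$ proves (a).

For (b), use the clock with $J=2\log_2T$, and let $L_0=4(J+2)$. Now every $n_j\leq3$, so each finite side of $\hat B$ consists of at most $7\leq b$ consecutive integers. Injectivity follows from the uniqueness of digits in base $b$.
\end{proof}

\subsection{Reaching universality}

Fix a superlinear unit, steep gains, and any schedule that simulates the cellular automaton of $U$.

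The \emph{setup} $s(\xi)$ takes the initial configuration $\omega$ of $U$ with random bits $\xi$ and forms $\enc(\omega)$. It replaces each $0$ by the zero vector, and each $1$ by one fixed vector representing $1$.\footnote{This can be a bit vector as soon as its dimension is at least $5/h$.} So $s$ only inserts the noise and a start marker into a periodic background.

The \emph{readout} $r$ decodes the cells $i=0,1,\ldots$ in turn, by comparing the energies at the positions $\rho_a+iP$ with $h/2$. It returns $x$ if the output track begins with $x\#$. It returns $\bot$ if it first meets a blank or a cell with no unique state, or if it never stops. Neither $s$ nor $r$ depends on the weights or on the number of iterations.

Let $c_1,c_2,\ldots$ be independent random networks, and put
\[
Y_t=r\big(c_{Tt}(\cdots c_2(c_1(s(\xi))))\big).
\]

\begin{theorem}\label{thm:main}
There are constants $C,\lambda>0$ such that the following hold.
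\begin{enumerate}
\item[(a)] Let all networks have width $w$, and let $\mu_{t,w}$ be the distribution of $Y_t$. For all $t\geq1$ and all $x\in\B\cup\{\bot\}$,
\[
\mu_{t,w}(x)\geq\big(1-Ct^2e^{-\lambda w}\big)\,m^t(x).
\]
The total variation distance between $\mu_{t,w}$ and $m^t$ is at most $Ct^2e^{-\lambda w}$. In particular, if $w(t)\geq(3/\lambda)\ln t$, then $\mu_{t,w(t)}(x)\to m(x)$ for every $x\in\B$.
\item[(b)] Let $0<\delta<1$, and let the $k$-th block in the chain have width $w_k\geq C(k+\ln(1/\delta))$. With probability at least $1-\delta$ over the weights, $Y_t$ equals the output of $U$ after $t$ steps, for all $\xi$ and all $t$ simultaneously. Given such weights, $Y_t$ has distribution exactly $m^t$ for every $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $D$ be the largest dilation. Say that block $k$ is \emph{faulty} at position $i$ if its three input vectors there represent bits, but its output does not represent their majority. For a fixed input sequence, those three vectors depend only on the weights of earlier blocks. By Lemma~\ref{lem:block}, each pair $(k,i)$ is therefore faulty with probability at most $2\ell e^{-\lambda w_k}$.

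(a) Fix $\xi$. After $t$ steps of $U$, the output track of cell $t$ is still blank. So $Y_t$ is the correct output as soon as the positions $\rho_a+iP$ with $0\leq i\leq t$ represent the correct bits. These positions lie in an interval of length $O(t)$. There are $LTt$ blocks, so at each depth only the positions within $DLTt$ of this interval can affect them. This gives $O(t^2)$ relevant pairs $(k,i)$.

With probability at least $1-Ct^2e^{-\lambda w}$, none of these pairs is faulty. In that case, by induction on $k$, every vector that can affect the readout represents the corresponding bit of the majority cascade. By \eqref{eq:simulate}, $Y_t$ is then the output of $U$ on $\xi$ after $t$ steps.

The bound holds for each $\xi$ separately. Integrating it over those $\xi$ whose output is $x$ gives the inequality, and integrating over all $\xi$ gives the bound on total variation. For $w(t)\geq(3/\lambda)\ln t$ this bound is at most $C/t$, while $m^t(x)\to m(x)$.

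(b) The three inputs of block $k$ at position $i$ are a function of the earlier weights and of the $2kD+1$ bits of $\enc(\omega)$ centered at $i$. This function is the same for all $i$. So the probability that block $k$ is faulty at some position, for some $\xi$, is at most $2^{2kD+1}\cdot2\ell e^{-\lambda w_k}$. If $C$ is large enough, these bounds sum over $k\geq1$ to at most $\delta$. When no block is ever faulty, \eqref{eq:simulate} applies to all $\xi$ and $t$.
\end{proof}

If $s$ and $r$ are drawn at random from a class that contains them, as in \cite{bloem2025}, the constant of domination becomes $p(r)(1-Ct^2e^{-\lambda w})p(s)$. This is the direct counterpart of \eqref{eq:bloem}.

For pre-training, the theorem has the following meaning. Suppose that $U$ always finishes within $t$ steps on inputs beginning with $\bar\imath$. Then $m^t(x)\geq2^{-|\bar\imath|}p_i(x)$, and once $Ct^2e^{-\lambda w}\leq\frac12$ we have
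\[
-\log_2\mu_{t,w}(x)\leq-\log_2p_i(x)+|\bar\imath|+1\qquad\text{for all }x\in\B.
\]
The left side is the total log loss on $x\#$ of the ideal next-symbol predictor for our samples. Its regret is at most the description length of the source plus one bit. The bound obtained from \eqref{eq:bloem} has a further term $t\log_2(1/p(f))$, linear in the running time of the source.

The construction also limits what a theory of initialization can decide. At infinite width, the energy $q^k_i$ at position $i$ after $k$ blocks follows the variance recursion
\begin{equation}\label{eq:meanfield}
q^k_i=G\Big(\tfrac13\big(q^{k-1}_{i-d}+q^{k-1}_i+q^{k-1}_{i+d}\big)\Big),
\end{equation}
where $d$ runs cyclically through the schedule.

\begin{corollary}\label{cor:undecidable}
There are a periodic profile in $\{0,h\}^\Z$ and a position $\rho$ with the following property. Given a profile $q^0\in\{0,h\}^\Z$ that differs from it in finitely many places, no algorithm can distinguish the case that $q^{LTt}_\rho\geq0.9h$ for all large $t$ from the case that $q^{LTt}_\rho\leq0.1h$ for all $t$.
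\end{corollary}
\begin{proof}
By \eqref{eq:steep}, the recursion \eqref{eq:meanfield} follows the majority cascade without faults. Let $\xi=\bar\imath000\ldots$ and $q^0=h\enc(\omega)$. This differs in finitely many places from the profile of the empty tape. Let $a$ be the state of cell $-1$ once the head rests there, and let $\rho=\rho_a-P$. By \eqref{eq:simulate}, the first case holds if the $i$-th machine halts on an input of zeros, and the second holds if it does not.
\end{proof}

\subsection{Logarithmic width is necessary}

One might hope that a better code, perhaps with error correction across positions, would let the width stay bounded. For threshold units no code can do this, even on infinitely long sequences.

\begin{theorem}\label{thm:erase}
Take the threshold unit, with any gains and any schedule. There is a $\kappa>0$ such that, for all large $n$ and all widths $w\leq\kappa\ln n$, with probability at least $1-e^{-\sqrt n}$ the chain $c_n\circ\cdots\circ c_1$ maps every input to the zero sequence.
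\end{theorem}
\begin{proof}
The weight matrix of a layer is $\sqrt{g/N}\,\Xi$, where $N\in\{w,3w\}$ and $\Xi\in\R^{w\times N}$ is standard Gaussian. Let $\theta=1/(2\sqrt{\max_jg_j})$. Neuron $l$ fires on $v$ only if $(\Xi v)_l\geq\theta\sqrt w$. Choose $\varepsilon\in(0,1)$ with $4\varepsilon\ln(e/\varepsilon)\leq\theta^2/12$, and put $S=\lfloor\varepsilon w\rfloor$ and $H=4/(\theta\varepsilon)$.

\emph{One rare layer makes all vectors sparse.} Let $\Gamma$ be the $w\times N$ matrix with all entries $H/\sqrt w$. Let $E_*$ be the event that $\Xi+\Gamma$ lies in the ball $\mathcal K$ of radius $4\sqrt w$ in operator norm. Suppose $E_*$ holds, and a bit vector $v$ with $a\geq1$ ones makes $b$ neurons fire. Then
\[
16wa\geq\|(\Xi+\Gamma)v\|^2\geq b\big(\theta\sqrt w+Ha/\sqrt w\big)^2\geq4\theta Hab.
\]
So $b\leq\varepsilon w$. The zero vector makes no neuron fire. Hence every bit vector is mapped to one with at most $S$ ones.

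Gordon's bound $\E\|\Xi\|\leq\sqrt w+\sqrt N$ \cite[Theorem~5.32]{vershynin2012} and Markov's inequality give $\Pr(\Xi\in\mathcal K)\geq\frac14$. Since $\mathcal K$ is symmetric, shifting the Gaussian density gives
\[
\Pr(E_*)=e^{-\|\Gamma\|_F^2/2}\,\E\big([\Xi\in\mathcal K]\cosh\langle\Gamma,\Xi\rangle\big)\geq\tfrac14e^{-3H^2w/2}.
\]

\emph{Ordinary layers make sparse vectors sparser.} For $1\leq k\leq S$, let $E_k$ be the event that no bit vector with at most $3k$ ones makes $k$ or more neurons fire. There are at most $(ew/k)^{3k}$ such vectors, and at most $(ew/k)^k$ sets of $k$ neurons. On each such vector the neurons fire independently, each with probability at most $e^{-\theta^2w/(6k)}$. As $k\ln(ew/k)$ increases for $k\leq w$,
\[
1-\Pr(E_k)\leq(ew/k)^{4k}e^{-\theta^2w/6}\leq e^{4\varepsilon w\ln(e/\varepsilon)-\theta^2w/6}\leq e^{-\theta^2w/12}.
\]

\emph{Erasure.} A layer reads at most three positions. So if every position has at most $k$ ones, then after a layer satisfying $E_k$ every position has at most $k-1$. A run of $S+1$ consecutive layers satisfying $E_*,E_S,\ldots,E_1$ therefore maps every sequence of bit vectors to zero, and later layers keep it there. By independence, a given run does so with probability at least
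\[
\tfrac14e^{-3H^2w/2}\big(1-e^{-\theta^2/12}\big)^w\geq e^{-C'w}
\]
for a constant $C'$. After the first layer all vectors are bit vectors, and at least $\lfloor(n-1)/(w+1)\rfloor$ disjoint runs remain. With $\kappa=1/(3C')$, the probability that none of them erases is at most
\[
\exp\Big(-n^{-1/3}\Big\lfloor\frac{n-1}{w+1}\Big\rfloor\Big)\leq e^{-\sqrt n}
\]
for large $n$.
\end{proof}

For threshold units, Theorems~\ref{thm:main} and~\ref{thm:erase} locate the transition up to a constant factor. Below one multiple of $\log t$, the output of the chain is almost certainly zero, whatever the setup. Above another, the chain samples the $t$-step universal distribution with vanishing error.

\section{In practice}

The theory uses infinite sequences and real weights. Neither is needed to draw a sample.

\paragraph{Finite sequences} The proof of Theorem~\ref{thm:main}(a) uses only a window of $O(t)$ positions. We may cut $s(\xi)$ to this window, pad it arbitrarily, and stop the readout at cell $t$. At width $O(\log t)$, one sample then takes $O(t^2\log^2t)$ arithmetic operations. Each network can be discarded after its single use.

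\paragraph{Finite precision} For threshold units on bit vectors, the Gaussian in Theorem~\ref{thm:main} can be replaced by any fixed centered law, rescaled to variance $g/N$. Uniform weights and random signs are examples. To see this, take an input with $a$ ones. The firing probability differs from $V(ga/N)$ by an amount that tends to zero as $N\to\infty$, uniformly in $a$. For $a\geq\epsilon N$ this is the central limit theorem, and for $a<\epsilon N$ both quantities are at most $4g\epsilon$ by Chebyshev's inequality. Once the widths exceed a constant, this error fits within the tolerance $\eta$ in the proof of Lemma~\ref{lem:block}.

\paragraph{Causal models} A causal block reads $(v_{i-2d},v_{i-d},v_i)$. Its output is that of our block, shifted by $d$. Theorem~\ref{thm:main} therefore holds for causal networks, with the readout shifted by $Tt\sum_jd_j$.

\section{Discussion}

Iterated random computation can reach the universal distribution. It does so through the typical behavior of random networks, with the machine held in the data and the weights free to change at every step. The resource that sustains the computation is width. For threshold units with steep gains, the number of steps that can be sustained is exponential in the width, and no larger.

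\subsection{Limitations and future work}

\paragraph{The setup} The background that $s$ writes is designed, and its period is enormous. We do not claim that the same networks turn unformatted noise into universal data, and we report no experiments. Running $U$ directly remains a far cheaper way to sample $m^t$. Our results concern what a chain of random networks can preserve and compute, and they leave open how well a trained model can fit its samples.

\paragraph{Other architectures} We treat convolutional networks, and do not settle the corresponding question for typical draws of the LSTMs in \cite{bloem2025}. The common doubling schedule $(1,2,4,\ldots)$ is not covered by Theorem~\ref{thm:majority}, because its ratio leaves no room for the box. Plain $\tanh$ and ReLU units satisfy $V(\alpha q)\leq\alpha V(q)$ for $\alpha\geq1$, which rules out \eqref{eq:steep} for all gains. It would be interesting to know whether such networks can compute with the angles between positions, as ours do with lengths.

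\begin{thebibliography}{99}
\small
\bibitem{amari1971} Amari, S.: Characteristics of randomly connected threshold-element networks and network systems. Proceedings of the IEEE 59(1), 35--47 (1971)
\bibitem{bai2018} Bai, S., Kolter, J.Z., Koltun, V.: An empirical evaluation of generic convolutional and recurrent networks for sequence modeling. arXiv:1803.01271 (2018)
\bibitem{bloem2025} Bloem, P.: Universal pre-training by iterated random computation. arXiv:2506.20057 (2025)
\bibitem{cowsik2026} Cowsik, A., Dolev, K., Li, M.Y., De Luca, G.B., Cohen, N., Goodman, N.D., Levine, Y.: Self-play pretraining with zero data. arXiv:2609.30063 (2026)
\bibitem{goles2016} Goles, E., Montealegre, P., Salo, V., T\"orm\"a, I.: PSPACE-completeness of majority automata networks. Theoretical Computer Science 609, 118--128 (2016)
\bibitem{goles1980} Goles, E., Olivos, J.: Periodic behaviour of generalized threshold functions. Discrete Mathematics 30, 187--189 (1980)
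\bibitem{grau2024} Grau-Moya, J., et al.: Learning universal predictors. In: ICML (2024)
\bibitem{lewandowski2026} Lewandowski, A., Machado, M.C., Schuurmans, D.: Universal computation is intrinsic to language model decoding. arXiv:2601.08061 (2026)
\bibitem{li2019} Li, M., Vit\'anyi, P.: An Introduction to Kolmogorov Complexity and Its Applications, 4th edn. Springer (2019)
\bibitem{liu2026} Liu, J., Andoni, A., Hsu, D.: Fixed universal transformers. arXiv:2605.31423 (2026)
\bibitem{montealegre2026} Montealegre, P., R\'ios-Wilson, M.: The two-dimensional majority rule is P-complete. arXiv:2610.04311 (2026)
\bibitem{moore1997} Moore, C.: Majority-vote cellular automata, Ising dynamics, and P-completeness. Journal of Statistical Physics 88, 795--805 (1997)
\bibitem{muller2022} M\"uller, S., Hollmann, N., Pineda Arango, S., Grabocka, J., Hutter, F.: Transformers can do Bayesian inference. In: ICLR (2022)
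\bibitem{musat2026} Mu\c{s}at, T.: Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878 (2026)
\bibitem{neumann1956} von Neumann, J.: Probabilistic logics and the synthesis of reliable organisms from unreliable components. In: Automata Studies, pp.~43--98. Princeton University Press (1956)
\bibitem{noronha2026} Noronha, R.F.: A repeating sequence of simple rules creates a universal computer. arXiv:2610.09879 (2026)
\bibitem{oord2016} van den Oord, A., et al.: WaveNet: A generative model for raw audio. arXiv:1609.03499 (2016)
\bibitem{poole2016} Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., Ganguli, S.: Exponential expressivity in deep neural networks through transient chaos. In: NeurIPS (2016)
\bibitem{schoenholz2017} Schoenholz, S.S., Gilmer, J., Ganguli, S., Sohl-Dickstein, J.: Deep information propagation. In: ICLR (2017)
\bibitem{siegelmann1995} Siegelmann, H.T., Sontag, E.D.: On the computational power of neural nets. Journal of Computer and System Sciences 50(1), 132--150 (1995)
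\bibitem{vershynin2012} Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing: Theory and Applications. Cambridge University Press (2012)
\bibitem{xiao2018} Xiao, L., Bahri, Y., Sohl-Dickstein, J., Schoenholz, S.S., Pennington, J.: Dynamical isometry and a mean field theory of CNNs: How to train 10,000-layer vanilla convolutional neural networks. In: ICML (2018)
\bibitem{zhong2024} Zhong, Z., Andreas, J.: Algorithmic capabilities of random transformers. In: NeurIPS (2024)
\end{thebibliography}

\end{document}
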